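\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{as}{Assumption}[section]
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Generalized Ljung--Box Tests with Many Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kheifets (2015) checks a nonlinear dynamic model by aggregating, over $k$ lags, distances between the joint empirical distribution of probability integral transforms and the uniform one. We determine what these generalized Ljung--Box statistics measure when $k\to\infty$, over the whole range $k<n$ and with estimated parameters. If $k=o(n)$, then under the null and all contiguous alternatives the tests are equivalent to tests of the marginal distribution alone, and the Kolmogorov--Smirnov version is equivalent to the sign test. The Cram\'er--von Mises version needs first-lag dependence of size $(k/n)^{1/2}$, against $k^{1/4}/n^{1/2}$ for the classical portmanteau test. With all lags, the Kolmogorov--Smirnov statistic equals $(\sqrt{\log n}+\sqrt{\log\log n})/\sqrt8+o_p(1)$. The proofs rest on a joint Gaussian coupling of the $k$ empirical processes, whose error $\sqrt{k/n}$ is optimal up to logarithms. Removing the marginal component gives a test with explicit critical values, valid for any diverging number of lags.
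\end{abstract}

\section{INTRODUCTION}

In this paper we ask what a portmanteau test of a conditional distribution checks when it is given many lags. Let $Y_1,\ldots,Y_n$ be a real-valued time series and let $\Omega_t$ be the information available before time $t$. A model is a family of conditional distribution functions $F_t(\cdot\mid\Omega_t,\theta)$, $\theta\in\Theta\subset\R^d$, and the hypothesis of interest is

\medskip
$H_0$: For some $\theta_0\in\Theta$ and all $t$, the distribution of $Y_t$ given $\Omega_t$ is $F_t(\cdot\mid\Omega_t,\theta_0)$.
\medskip

For continuous models, $H_0$ makes the generalized residuals $U_t=F_t(Y_t\mid\Omega_t,\theta_0)$ independent and identically distributed (iid) uniform variables. Kheifets (2015) compares the empirical distribution function of $(U_t,U_{t-j})$ with the product $r_1r_2$. The distances, plotted against $j$, form his \emph{generalized autocorrelogram}. His \emph{generalized Ljung--Box statistics} are the sum $ADJ_{kn}$ of the first $k$ Cram\'er--von Mises distances and the maximum $MDJ_{kn}$ of the first $k$ Kolmogorov--Smirnov distances. Their distinctive feature is the centering at $r_1r_2$ in place of the product of the empirical marginals. One statistic thereby checks both uniformity and independence, whereas the test of Bai (2003) checks only uniformity. The statistics are defined for every $k<n$, but the available theory concerns fixed lags.

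How does the balance between the two checks depend on $k$? One might expect more lags to shift it toward the dynamics. We show that the opposite happens. Let $\hat V_{1n}$ be the marginal empirical process of the estimated residuals. If $k\to\infty$ and $k/n\to0$, then
\begin{align}
k^{-1}ADJ_{kn}&=\frac1{36}+Q(\hat V_{1n})+o_p(1),\qquad
Q(v)=\frac23\int_0^1v(r)^2dr+2\Big(\int_0^1rv(r)\,dr\Big)^2,\label{eq:introA}\\
MDJ_{kn}&=\sqrt{\frac{\log k}{8}}+\frac{\big|\#\{t:\hat U_t\le1/2\}-n/2\big|}{\sqrt n}+o_p(1),\label{eq:introM}
\end{align}
under $H_0$ and under every contiguous alternative. Neither right-hand side depends on the order of the residuals. The second only counts the residuals below the median, so the bootstrap test based on $MDJ_{kn}$ is asymptotically the sign test.

These formulas are special cases of our main result, Proposition \ref{p:main}, which covers every sequence $k\to\infty$ with $k<n$. When $k$ is proportional to $n$, $MDJ_{kn}$ becomes a cumulative sum statistic of signs. When $k/n\to1$, it is determined by a vanishing fraction of the observations at the two ends of the sample. We also find the size of dependence that $ADJ_{kn}$ can detect, and we obtain a Gumbel limit for the maximum once its marginal component is removed.

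Many-lag theory exists for statistics that have no component common to all lags. Hong (1996) treats sums of squared autocorrelations, and Hong (1998) treats sums of the empirical distribution function statistics of Skaug and Tj\o stheim (1993). Both obtain normal limits. Xiao and Wu (2014) obtain a Gumbel limit for the maximal deviation of sample autocovariances, and Schmidt (2014) finds the first-order size of the largest autocorrelation of random signs over all lags. In our problem each lag carries a whole empirical process, and we need Gaussian approximations that are uniform in the lags. The couplings of Koml\'os, Major and Tusn\'ady (1975) and Cattaneo and Yu (2025) concern independent observations. That of Dedecker, Merlev\`ede and Rio (2014) allows dependence and attains $n^{-1/6}$ up to logarithms, in fixed dimension. We show that the optimal error for $k$ lags is $\sqrt{k/n}$, up to logarithms.

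Section 2 defines the statistics and Section 3 states the results. Section 4 considers moderate $k$ and an example, and Section 5 concludes. The coupling is constructed in Appendix A and the propositions are proved in Appendix B.

\section{THE TESTS}

Let $U_t(\theta)=F_t(Y_t\mid\Omega_t,\theta)$, $U_t=U_t(\theta_0)$, $e_t(x)=I(U_t\le x)-x$ and $n_j=n-j$. For $x\in[0,1]$ and $r\in[0,1]^2$ put
\[
V_{1n}(x)=\frac1{\sqrt n}\sum_{t=1}^ne_t(x),\qquad
V_{2n,j}(r)=\frac1{\sqrt{n_j}}\sum_{t=j+1}^n\big[I(U_t\le r_1)I(U_{t-j}\le r_2)-r_1r_2\big].
\]
A hat indicates that $U_t$ is replaced by $\hat U_t=U_t(\hat\theta)$, where $\hat\theta$ is an estimator. A known parameter is the case $\hat\theta=\theta_0$. We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm and $\|X\|_q=(E|X|^q)^{1/q}$. The statistics are
\[
ADJ_{kn}=\sum_{j=1}^k\int_{[0,1]^2}\hat V_{2n,j}(r)^2dr,\qquad
MDJ_{kn}=\max_{1\le j\le k}\|\hat V_{2n,j}\|.
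\]
Kheifets (2015) also uses $ADJ^0_{kn}=ADJ_{kn}+\int\hat V_{1n}^2$ and $MDJ^0_{kn}=\max(MDJ_{kn},\|\hat V_{1n}\|)$. All expansions below hold for them too, because $\|\hat V_{1n}\|=O_p(1)$.

As that paper notes for $j=1$, each process splits into a dynamic and a marginal part. We have $V_{2n,j}=Z_j+L_j$, where
\[
Z_j(r)=\frac1{\sqrt{n_j}}\sum_{t=j+1}^ne_t(r_1)e_{t-j}(r_2),\qquad
L_j(r)=\frac1{\sqrt{n_j}}\Big[r_2\sum_{t=j+1}^ne_t(r_1)+r_1\sum_{t=1}^{n-j}e_t(r_2)\Big].
\]
In particular $L_0(r)=r_2V_{1n}(r_1)+r_1V_{1n}(r_2)$ and $\int L_0^2=Q(V_{1n})$. At the center $r^\circ=(1/2,1/2)$, the marginal part involves only the signs $s_t=2I(U_t\le1/2)-1$:
\[
\zeta_j:=L_j(r^\circ)=\frac1{4\sqrt{n_j}}\Big[\sum_{t=j+1}^ns_t+\sum_{t=1}^{n-j}s_t\Big].
\]

This decomposition explains the results. The $Z_j$ are nearly independent across lags, while the $L_j$ are nearly the same. In a sum the $Z_j$ average out. In a maximum they produce peaks of either sign, of almost deterministic height, and located near $r^\circ$, where their variance is largest. The only randomness left in the maximum is the level $\zeta_j$ on which the peaks stand.

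We also need dynamic parts of higher order, as in Ghoudi, Kulperger and R\'emillard (2001). A \emph{lag set} is a set $J\subset\{0,\ldots,n-1\}$ containing $0$. Put $n_J=n-\max J$ and
\[
Z_J(r)=\frac1{\sqrt{n_J}}\sum_{t=\max J+1}^n\ \prod_{j\in J}e_{t-j}(r_j),\qquad r\in[0,1]^J.
\]
Thus $Z_{\{0\}}=V_{1n}$ and $Z_{\{0,j\}}=Z_j$. Let $W_J$ be independent, continuous, centered Gaussian processes with covariances $\prod_{j\in J}(r_j\wedge r'_j-r_jr'_j)$. Then $V_{1\infty}=W_{\{0\}}$ is a Brownian bridge, $W_j=W_{\{0,j\}}$ is a Brownian pillow, and the fixed-lag limit of $V_{2n,j}$ is
\[
V_{2\infty,j}(r)=W_j(r)+r_2V_{1\infty}(r_1)+r_1V_{1\infty}(r_2).
\]

\section{ASYMPTOTIC PROPERTIES}

We begin with the Gaussian approximation for a known parameter. We then expand the statistics with estimated parameters and derive the consequences for the bootstrap and for power. Throughout, $\Omega_t$ is generated by observed initial values and $Y_1,\ldots,Y_{t-1}$, so that no information is truncated.

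\begin{as}\label{a:cont}
$F_t(y\mid\Omega_t,\theta)$ is continuous in $y$ for every $\theta\in\Theta$.
\end{as}

\begin{prop}\label{p:couple}
Suppose Assumption \ref{a:cont} and $H_0$ hold. Let $n\ge3$, $p\ge1$ and $\gamma>0$. Below, $C$ depends only on $p$ and $\gamma$.
\begin{itemize}
\item[(a)] For any $N$ distinct lag sets of size at most $p$, there is a coupling such that
\[
P\Big(\max_J\sqrt{n_J}\,\|Z_J-W_J\|>C\sqrt N(\log n)^{3p+2}\Big)\le n^{-\gamma}.
\]
\item[(b)] For $k\le n/2$, there is a coupling such that
\[
P\Big(\max_{j\le k}\|V_{2n,j}-V_{2\infty,j}\|>C\sqrt{k/n}\,(\log n)^8\Big)\le n^{-\gamma}.
\]
\item[(c)] For $k<n$, every coupling satisfies
\[
P\Big(\max_{j\le k}\|V_{2n,j}-V_{2\infty,j}\|\le\tfrac1{80}\sqrt{k/n}\Big)\le2^{-n}.
\]
\end{itemize}
\end{prop}

Hence the processes behind the generalized autocorrelogram can all be replaced at once by their Gaussian limits if $k=o(n/\log^{16}n)$, and they cannot if $k$ is proportional to $n$. Part (a) remains useful in the latter case, because it restricts only the number of lag sets and not their position.

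Let $P_\theta$ denote the law of the initial values and the sample when the model holds with parameter $\theta$. Call a nonrandom sequence $\theta_n$ \emph{local} if $\theta_n=\theta_0+O(n^{-1/2})$.

\begin{as}\label{a:est}
The point $\theta_0$ is interior to $\Theta$, and the following hold.
\begin{itemize}
\item[(a)] For $u,v$ in a neighborhood of $\theta_0$, $\sup_y|F_t(y\mid\Omega_t,u)-F_t(y\mid\Omega_t,v)|\le K_t|u-v|$, where $K_t$ is $\Omega_t$-measurable.
\item[(b)] Under $P_{\theta_0}$, $\bar K^2:=n^{-1}\sum_tK_t^2=O_p(1)$ and $\sqrt n(\hat\theta-\theta_0)=O_p(1)$.
\item[(c)] $P_{\theta_n}$ and $P_{\theta_0}$ are mutually contiguous for every local $\theta_n$.
\end{itemize}
\end{as}

Condition (c) follows from local asymptotic normality. We require neither stationarity nor mixing, and the assumption is not needed when the parameter is known. Put
\[
\mu(x)=\sqrt{(\log x)/8}.
\]

\begin{prop}\label{p:main}
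Suppose Assumptions \ref{a:cont} and \ref{a:est} hold, $k\to\infty$ and $k<n$. Then under $H_0$, and under every sequence of alternatives contiguous to $P_{\theta_0}$,
\begin{align}
k^{-1}ADJ_{kn}&=\frac1{36}+\frac1k\sum_{j=1}^k\int\hat L_j(r)^2dr+o_p(1),\label{eq:mainA}\\
MDJ_{kn}&=\max_{1\le j\le k}\big\{\mu(k\wedge n_j)+|\hat\zeta_j|\big\}+o_p(1).\label{eq:mainM}
\end{align}
\end{prop}

The dynamic parts have disappeared from both statistics. The form of what remains depends on $k/n$.

\begin{prop}\label{p:regimes}
Suppose the conditions of Proposition \ref{p:main} hold.
\begin{itemize}
\item[(a)] If $k/n\to0$, then \eqref{eq:introA} and \eqref{eq:introM} hold.
\item[(b)] If $k/n\to\kappa\in(0,1)$, then $MDJ_{kn}=\mu(k)+\max_{j\le k}|\hat\zeta_j|+o_p(1)$. Under $H_0$ with a known parameter,
\[
MDJ_{kn}-\mu(k)\dto\sup_{0\le u\le\kappa}\frac{|\mathbb B(1)-\mathbb B(u)+\mathbb B(1-u)|}{4\sqrt{1-u}},
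\]
where $\mathbb B$ is a standard Brownian motion.
\item[(c)] If $k=n-1$, then $\sqrt8\,MDJ_{kn}=\sqrt{\log n}+\sqrt{\log\log n}+o_p(1)$.
\end{itemize}
\end{prop}

The parametric bootstrap test of level $\alpha\in(0,1)$ rejects when the statistic exceeds its $(1-\alpha)$-quantile under $P_{\hat\theta}$. The next assumption concerns only the marginal process. Kheifets (2015, Section 3) gives conditions for the weak convergence in it.

\begin{as}\label{a:boot}
There is a continuous centered Gaussian process $\hat V_{1\infty}$, with $\var\hat V_{1\infty}(1/2)>0$, to which $\hat V_{1n}$ converges weakly under $P_{\theta_n}$ for every local $\theta_n$.
\end{as}

Let $c_A$ and $c_M$ be the $(1-\alpha)$-quantiles of $Q(\hat V_{1\infty})$ and $|\hat V_{1\infty}(1/2)|$.

\begin{prop}\label{p:boot}
Suppose Assumptions \ref{a:cont}--\ref{a:boot} hold, $k\to\infty$ and $k/n\to0$. Under $H_0$ and under every contiguous sequence of alternatives, the following hold with probability tending to one. The bootstrap $ADJ_{kn}$ test rejects if and only if $Q(\hat V_{1n})>c_A$. The bootstrap $MDJ_{kn}$ test rejects if and only if $|\hat V_{1n}(1/2)|>c_M$.
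\end{prop}

Thus $MDJ_{kn}$ loses the dynamic check, and it also loses the marginal check at every quantile except the median. This is a local statement and does not contradict consistency against fixed alternatives. The next result gives the size of dependence needed by $ADJ_{kn}$, and shows what happens to $MDJ_{kn}$ when almost all lags are used.

\begin{prop}\label{p:power}
Suppose Assumption \ref{a:cont} holds and the parameter is known.
\begin{itemize}
\item[(a)] For each $n$, let $(U_t)$ be stationary and $1$-dependent with uniform marginals, and put $\rho_n(r)=P(U_t\le r_1,U_{t-1}\le r_2)-r_1r_2$. If $k\to\infty$, $k/n\to0$ and $(n/k)\int\rho_n^2\to\tau\in[0,\infty)$, then
\[
k^{-1}ADJ_{kn}\dto\tfrac1{36}+\tau+Q(V_{1\infty}).
\]
In particular, the limiting power equals the level if and only if $\tau=0$.
\item[(b)] Let $k/n\to1$. Consider alternatives under which the expected Kullback--Leibler divergence of the law of $U_t$ given $\Omega_t$ from the uniform law is $O(1/n)$, uniformly in $t$. Then the total variation distance between the laws of $MDJ_{kn}$ under $H_0$ and under the alternative tends to zero.
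\end{itemize}
\end{prop}

Sums of $k$ squared autocorrelations detect dependence of size $k^{1/4}/n^{1/2}$ (Hong, 1996). By (a), $ADJ_{kn}$ needs size $k^{1/2}/n^{1/2}$. Its loss from extra lags is therefore of a larger order than the familiar dilution of the Ljung--Box test.

Finally we remove the marginal component. Let $Z_j^\theta$ be $Z_j$ computed from the $U_t(\theta)$, and define
\[
T_{kn}(\theta)=8\max_{j\le k}\|Z_j^\theta\|^2-\log k-\tfrac12\log(16\pi\log k).
\]
We use Le Cam's discretization device, and let $\bar\theta$ be $\hat\theta$ rounded to the nearest point of $n^{-1/2}\mathbb Z^d$.

\begin{as}\label{a:lan}
For every local $\theta_n$, with $u_n=\sqrt n(\theta_0-\theta_n)$, we have under $P_{\theta_n}$
\begin{align*}
\sqrt n(\hat\theta-\theta_n)&=n^{-1/2}\textstyle\sum_t\psi_t+o_p(1),\\
\log(dP_{\theta_0}/dP_{\theta_n})&=n^{-1/2}\textstyle\sum_tu_n'\chi_t-\tfrac12E(u_n'\chi_1)^2+o_p(1).
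\end{align*}
Here $(\psi_t,\chi_t)$ is a fixed square integrable function of $(U_t(\theta_n),U_{t-1}(\theta_n),\ldots)$ with mean zero given the earlier residuals. The residuals are extended to $t\le0$ as an iid sequence.
\end{as}

These are the usual expansions of a regular estimator and of the likelihood in a causal stationary model.

\begin{prop}\label{p:gumbel}
Suppose Assumption \ref{a:cont} and $H_0$ hold, $k\to\infty$ and $k<n$. Then
\[
P(T_{kn}(\theta_0)\le y)\to\exp(-e^{-y}),\qquad y\in\R,
\]
and $T_{kn}(\theta_0)$ is asymptotically independent of $(V_{1n},V_{2n,1},\ldots,V_{2n,l})$ for each fixed $l$. If Assumptions \ref{a:est} and \ref{a:lan} also hold, then $T_{kn}(\bar\theta)$ has the same limit law.
\end{prop}

This test needs neither a bootstrap nor a martingale transform. Its role is to scan distant lags, alongside a fixed-lag test that supplies power against root-$n$ alternatives.

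\section{MODERATE NUMBERS OF LAGS AND AN EXAMPLE}

\subsection{How soon the marginal part dominates}

With a known parameter and fixed $k$, the null limit of $ADJ_{kn}$ is
\[
kQ(V_{1\infty})+\sum_{j\le k}\int W_j(W_j+2L_\infty),\qquad L_\infty=V_{2\infty,j}-W_j,
\]
and its $k+1$ terms are uncorrelated. Let $\mathcal K$ be the covariance operator of the bridge, $\iota(x)=x$ and $m_i=\langle\iota,\mathcal K^i\iota\rangle$. The sine expansion gives $\tr\mathcal K^2=1/90$ and $(m_1,m_2,m_3)=(2/90,\,2/945,\,2/9450)$. Therefore
\begin{align*}
\var Q(V_{1\infty})&=2\big(\tfrac49\tr\mathcal K^2+\tfrac83m_2+4m_1^2\big)=\tfrac{356}{14175},\\
\var\textstyle\int W_j(W_j+2L_\infty)&=2(\tr\mathcal K^2)^2+8(m_1\tr\mathcal K^2+m_3)=\tfrac{37}{9450}.
\end{align*}
The marginal statistic thus accounts for the fraction $k/(k+111/712)$ of the null variance, which is $97\%$ at $k=5$. Estimation changes this figure. The direction agrees with the simulations of Kheifets (2015, Section 4.1), where the power curves move toward that of the marginal test as $k$ goes from one to five. For $MDJ_{kn}$ the effect is governed by $\log k$, and we make no claim about the accuracy of \eqref{eq:introM} at small $k$.

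\subsection{Gaussian autoregression}

Let $Y_t=\beta Y_{t-1}+\sigma\eps_t$, with $|\beta|<1$, $Y_0=0$ and iid standard normal $\eps_t$, and estimate $(\beta,\sigma)$ by maximum likelihood. All four assumptions hold, with $K_t=C(1+|Y_{t-1}|)$. With $z=\Phi^{-1}(x)$, the usual expansion of the residual process is
\[
\hat V_{1n}(x)=n^{-1/2}\sum_t\big\{e_t(x)+\tfrac12z\phi(z)(\eps_t^2-1)\big\}+o_p(1).
\]
An omitted second lag has score $\eps_tY_{t-2}/\sigma$, and an omitted ARCH effect has score proportional to $(\eps_t^2-1)(\eps_{t-1}^2-1)$. Both are uncorrelated with the summands above. By Proposition \ref{p:boot} and Le Cam's third lemma, both tests have limiting power $\alpha$ against these root-$n$ alternatives when $k\to\infty$ and $k=o(n)$. At $x=1/2$ the summand is $s_t/2$, an odd function of $\eps_t$. Hence $MDJ_{kn}$ also has limiting power $\alpha$ against root-$n$ perturbations of the innovation density with an even score, such as excess kurtosis.

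\section{CONCLUSION}

Checking uniformity and independence with one process per lag repeats the marginal check at every lag. With many lags this repetition dominates, and the maximum statistic retains only the signs of the residuals. The two checks should then be separated. The results for a known parameter use only the law of the residuals, so they also cover the stacked Rosenblatt transforms of multivariate models. We have not determined the exact logarithmic factor in Proposition \ref{p:couple}, nor studied the finite sample accuracy of the Gumbel approximation.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ambrosio, L., N. Gigli and G. Savar\'e (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\item Bai, J. (2003). Testing parametric conditional distributions of dynamic models. \emph{Rev. Econ. Stat.} 85, 531--549.
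\item Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 289--306.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 827--860.
\item Cattaneo, M. D. and R. Yu (2025). Strong approximations for empirical processes indexed by Lipschitz functions. \emph{Ann. Statist.} 53. arXiv:2406.04191.
\item Darling, D. A. and P. Erd\H{o}s (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.
\item Dedecker, J., F. Merlev\`ede and E. Rio (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\R^d$. \emph{Electron. J. Probab.} 19(9), 1--56.
\item Fang, X. and Y. Koike (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28.
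\item Ghoudi, K., R. J. Kulperger and B. R\'emillard (2001). A nonparametric test of serial independence for time series and residuals. \emph{J. Multivariate Anal.} 79, 191--218.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.
\item Hong, Y. (1998). Testing for pairwise serial independence via the empirical distribution function. \emph{J. R. Stat. Soc. B} 60, 429--453.
\item Kheifets, I. (2015). Specification tests for nonlinear dynamic models. \emph{Econom. J.} 18, 67--94. arXiv:1410.3533.
\item Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.
\item Koml\'os, J., P. Major and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
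\item Ledoux, M., I. Nourdin and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 256--306.
\item Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.
\item Schmidt, K.-U. (2014). The peak sidelobe level of random binary sequences. \emph{Bull. Lond. Math. Soc.} 46, 643--652.
\item Skaug, H. J. and D. Tj\o stheim (1993). A nonparametric test of serial independence based on the empirical distribution function. \emph{Biometrika} 80, 591--602.
\item Xiao, H. and W. B. Wu (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24, 577--599.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
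\end{list}}

\appendix
\refstepcounter{section}
\section*{Appendix A: General coupling result}

We couple the Haar coefficients of the processes by interpolating toward a Gaussian vector and bounding the velocity of the interpolation. This use of Stein's method and hypercontractivity follows Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023). Two further steps are needed. Each error is charged to the finest coefficient involved in it, in the spirit of the dyadic scheme of Koml\'os, Major and Tusn\'ady (1975). The contributions of different observations are shown to be nearly orthogonal, which yields $\sqrt N$ in place of $N$.

Let $U_1,\ldots,U_n$ be iid uniform, $n\ge3$, and fix $N$ lag sets of size at most $p$. In this appendix $C$ depends only on $p$, and $q\ge\max(2,\log n)$. Put $\ell=\lceil\log_2n\rceil$ and $m=\ell^p$. For a dyadic interval $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

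An \emph{index} $a$ consists of one of the lag sets $J$ and dyadic intervals $(I_j)_{j\in J}$ of length greater than $2^{-\ell}$. Put $p_a=|J|$ and $\nu_a=n_J\prod_j|I_j|$. An \emph{edge} is a translate $e=t-J\subset\{1,\ldots,n\}$; it determines $t$ and $J$. Let $\xi_e$ be the vector with coordinate $\prod_{j\in J}h_{I_j}(U_{t-j})$ at each index with lag set $J$, and zero at the other indexes. It has at most $m$ nonzero coordinates, each equal to $\pm1$. Integrating out any $U_u$, $u\in e$, turns it into zero. Define
\[
S=\sum_e\xi_e,\qquad B_t=\sum_{e\ni t}\xi_e,\qquad A_{ta}=B_{ta}/p_a,\qquad M=\sum_t(B_tB_t'-EB_tB_t').
\]
Then $S=\sum_tA_t$, and $S-B_t$ does not involve $U_t$. Hence $\sum_tEA_tB_t'=\cov S=\diag(\nu_a)$. With $H_a=\sum_e|\xi_{ea}|$, we also have
\[
|B_t|^2\le p^2Nm,\qquad |B_{ta}|\le p,\qquad \sum_t|B_{ta}|\le pH_a.
\]

\begin{lem}\label{l:mom}
For every index $a$ and every nonrandom diagonal matrix $D$ with entries in $[-1,1]$,
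\begin{align}
\Big\|\Big(\sum_bM_{ab}^2\Big)^{1/2}\Big\|_q&\le C\sqrt{qNm(\nu_a+q)},\label{eq:row}\\
\Big\|\Big(\sum_{t,u}|B_{ta}B_{ua}|(B_t'DB_u)^2\Big)^{1/2}\Big\|_q&\le Cq^pm\sqrt N(\nu_a+q+N).\label{eq:gram}
\end{align}
\end{lem}

\begin{pf}{Lemma \ref{l:mom}}
The translates of a lag set split into at most $p^2$ classes of disjoint edges. So $H_a$ is a sum of at most $p^2$ binomial variables with total mean $\nu_a$, and $\|H_a\|_{2q}\le C(\nu_a+q)$.

Row $a$ of $\sum_tB_tB_t'$ is $\sum_{e,f}|e\cap f|\,\xi_{ea}\xi_f$, where $e$ has the lag set of $a$. Fix the lag set of $f$. The intersecting pairs $(e,f)$ split into at most $C$ classes within which the sets $e\cup f$ are disjoint. Within a class, the summands are independent and have norms at most $p\sqrt m|\xi_{ea}|$. By symmetrization and the Khintchine--Kahane inequality, their centered sum has $L^q$ norm at most $C\sqrt{qm}\,\|H_a^{1/2}\|_q$. Different lag sets of $f$ occupy different coordinates, so the triangle inequality in $L^{q/2}$ gives \eqref{eq:row}.

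For \eqref{eq:gram} we use the following bound. If $g_K$ is a function of $(U_u)_{u\in K}$ with mean zero in each of its arguments, then
\begin{equation}\label{eq:chaos}
\Big\|\sum_Kg_K\Big\|_q^2\le\sum_K(q-1)^{|K|}\sup g_K^2.
\end{equation}
Indeed, $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ whenever $E(Y\mid X)=0$ (Rio, 2009). Let $Y$ collect the terms containing the last variable. Induction on the number of variables, applied to $X$ and, conditionally on the last variable, to $Y$, gives \eqref{eq:chaos}.

Now $B_t'DB_u$ is the sum of $\xi_e'D\xi_f$ over edges $e\ni t$ and $f\ni u$ with a common lag set. There are at most $p^2N$ terms, each bounded by $m$. The terms with $e=f$ contribute at most $m\omega_{tu}$, where $\omega_{tu}$ counts the edges containing $t$ and $u$. Note that $\sum_u\omega_{tu}^2\le p^3N^2$.

Let $R_{tu}$ be the sum of the terms with $e\ne f$. The Hoeffding decomposition of such a term has at most $4^p$ components $g_K$, each bounded by $4^pm$, and only sets with $e\triangle f\subset K\subset e\cup f$ occur. We claim that a given $K$ arises from at most $C$ pairs. Write $f=e+c$, $c\ne0$. For $x\in e$, the first of $x+c,\ldots,x+pc$ outside $e$ lies in $f\setminus e\subset K$. Taking $x\in e\setminus f\subset K$ shows that $ic\in K-K$ for some $1\le i\le p$, which leaves at most $C$ values of $c$. For each of them, $e\subset K-\{c,\ldots,pc\}$. This proves the claim.

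By \eqref{eq:chaos}, $\|R_{tu}\|_{2q}\le Cq^pm\sqrt N$. Since $q\ge\log n$, the same bound holds for $R=\max_{t,u}|R_{tu}|$, with a larger $C$. The random variable in \eqref{eq:gram} is at most $pH_aR+CmN\sqrt{H_a}$. H\"older's inequality and $\sqrt{NH_a}\le N+H_a$ complete the proof.
\end{pf}

\begin{lem}\label{l:couple}
There is a coupling of $(U_t)$ with $S^*\sim\mathcal N(0,\diag(\nu_a))$ such that, for all $a$,
\[
\|S_a-S_a^*\|_q\le Cq^{p+1}m\sqrt N\log n.
\]
\end{lem}

\begin{pf}{Lemma \ref{l:couple}}
\emph{Step 1: interpolation.} Put $s=qp^2Nm$. For $\tau\in[0,1]$ let $\lambda=\sqrt{1-\tau}$, $\sigma_a^2=\tau\nu_a+s$, $\Sigma=\diag(\sigma_a^2)$ and
\[
X_\tau=\lambda S+\Sigma^{1/2}G,
\]
where $G$ is an independent standard normal vector. For smooth compactly supported $\varphi$ and $0<\tau<1$,
\[
2\frac d{d\tau}E\varphi(X_\tau)=\sum_a\nu_aE\partial_{aa}\varphi(X_\tau)-\lambda^{-1}\sum_tEA_t'\nabla\varphi(X_\tau).
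\]
Integrating out $U_t$ gives $EA_t'\nabla\varphi(X_\tau-\lambda B_t)=0$. By Taylor's formula, the right-hand side therefore equals
\begin{equation}\label{eq:stein}
-\sum_{a,b}E\frac{M_{ab}}{p_a}\partial_{ab}\varphi(X_\tau)
+\lambda\int_0^1(1-v)\sum_t\sum_{a,b,c}EA_{ta}B_{tb}B_{tc}\,\partial_{abc}\varphi(X_\tau-v\lambda B_t)\,dv.
\end{equation}

\emph{Step 2: a velocity.} Order the indexes so that $\nu_a$, and hence $\sigma_a$, is nondecreasing. In each term of \eqref{eq:stein}, keep on $\varphi$ the derivative with the smallest index, taking the first position in case of ties. Remove the other derivatives and the shift by means of the identity
\[
Eg(G+z)=Eg(G)\mathcal E(z),\qquad\mathcal E(z)=\exp(z'G-|z|^2/2),
\]
and its derivatives in $z$, applied conditionally on $(U_t)$. This gives
\begin{equation}\label{eq:cont}
\frac d{d\tau}E\varphi(X_\tau)=\sum_aEw_a\partial_a\varphi(X_\tau),\qquad
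2w_a=-w_a^{(1)}+\lambda\int_0^1(1-v)w_a^{(2)}(v)\,dv.
\end{equation}
Here $w_a^{(1)}=\sum_{b\ge a}\tilde M_{ab}G_b/\sigma_b$, with $|\tilde M_{ab}|\le2|M_{ab}|$. The term $w_a^{(2)}(v)$ is a sum of three expressions, one for each position of the retained derivative, of the form
\begin{equation}\label{eq:third}
\sum_tc_t\nabla^2\mathcal E(z_t)[x_t,y_t].
\end{equation}
In \eqref{eq:third}, $c_t$ is $A_{ta}$ or $B_{ta}$, and
\[
z_t=-v\lambda\Sigma^{-1/2}B_t,\qquad x_t=D_1\Sigma^{-1/2}B_t,\qquad y_t=D_2\Sigma^{-1/2}B_t.
\]
The matrices $D_1,D_2$ are nonrandom and diagonal, have entries in $[0,1]$, and vanish at indexes below $a$.

\emph{Step 3: its size.} Given $(U_t)$, $w_a^{(1)}$ is normal. By \eqref{eq:row} and $\sigma_a^2\le\nu_a+s$,
\[
\|w_a^{(1)}\|_q\le Cq\sqrt{Nm}\,(\nu_a+s)/\sigma_a^2.
\]

Let $\eta=q-1$. The Ornstein--Uhlenbeck operator that maps $\mathcal E(\sqrt\eta z)$ to $\mathcal E(z)$ is a contraction from $L^2$ to $L^q$, by Nelson's hypercontractivity theorem. Also $E\mathcal E(z)\mathcal E(\tilde z)=\exp(z'\tilde z)$. Given $(U_t)$, the squared $L^q$ norm of \eqref{eq:third} is thus at most $\sum_{t,u}c_tc_u\Gamma_{tu}$. Here $\Gamma_{tu}$ is the fourth derivative of $\exp(\eta z'\tilde z)$ at $(z_t,z_u)$, taken along $x_t,y_t$ in $z$ and along $x_u,y_u$ in $\tilde z$.

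This derivative is $\exp(\eta z_t'z_u)\le\exp(1)$ times a sum of seven products. Each product has two, three or four factors. Each factor is $\eta$ times the inner product of one of $x_t,y_t,z_t$ with one of $x_u,y_u,z_u$, and each of $x_t,y_t,x_u,y_u$ occurs exactly once in the product. Extract $\sqrt s/\sigma_a$ from each of these four vectors. Because $\sigma_b\ge\sigma_a\ge\sqrt s$ on the supports of $D_1$ and $D_2$, every factor then has the form $\eta B_t'DB_u/s$, with $D$ as in Lemma \ref{l:mom}. By the choice of $s$, such a factor is at most one in absolute value. Keeping two factors, we bound each product by
\[
\eta^2\sigma_a^{-4}\,|B_t'DB_u|\,|B_t'\tilde DB_u|,
\]
where $D$ and $\tilde D$ do not depend on $t$ or $u$. Now \eqref{eq:gram} and $q+N\le2s$ give
\[
\|w_a\|_q\le Cq^{p+1}m\sqrt N\,\frac{\nu_a+s}{\tau\nu_a+s}.
\]
The integral of the last fraction over $\tau\in[0,1]$ is at most $1+\log(1+n)$.

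\emph{Step 4: the coupling.} By \eqref{eq:cont}, the weakly continuous family of laws of $X_\tau$ solves the continuity equation with the square integrable field $\bar w_\tau(x)=E(w\mid X_\tau=x)$. For such a solution, the superposition principle (Ambrosio, Gigli and Savar\'e, 2008, Theorem 8.2.1) provides a random absolutely continuous path $\tilde X_\tau$ that has these marginal laws and solves $d\tilde X_\tau/d\tau=\bar w_\tau(\tilde X_\tau)$. By the inequalities of Minkowski and Jensen,
\[
\|\tilde X_{1a}-\tilde X_{0a}\|_q\le\int_0^1\|w_a\|_q\,d\tau.
\]
The endpoints have the laws of $S+\sqrt sG$ and $S^*+\sqrt sG$, with $G$ independent in each case. Gluing the three couplings adds at most $2\sqrt{qs}=2pq\sqrt{Nm}$ to the bound.
\end{pf}

\refstepcounter{section}
\section*{Appendix B: Proofs of Propositions}

\begin{pf}{Proposition \ref{p:couple}}
(a) Use the notation of Appendix A. If $x$ is a multiple of $2^{-\ell}$, then $e_t(x)$ is almost surely a linear combination of at most $\ell$ of the $h_I(U_t)$, with coefficients in $[0,1/2]$. On this grid, $\sqrt{n_J}Z_J(r)$ is therefore a combination of at most $m$ of the $S_a$, with coefficients in $[0,1]$. The same combinations of the $S_a^*$ have the joint law of the $\sqrt{n_J}W_J$ on the grid. Extend them to the whole cubes using the conditional law of the $W_J$.

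There are at most $(2n)^{2p}$ indexes. Take $q$ to be a large multiple of $\log n$ in Lemma \ref{l:couple} and apply Markov's inequality. Outside an event of probability $n^{-\gamma}/3$, the error on the grid is at most $C\sqrt N(\log n)^{3p+2}$.

Outside another such event, each interval of the grid contains at most $C\log n$ of the $U_t$. Then $\sqrt{n_J}Z_J$ oscillates by at most $C\log n$ on every cell. The increments of $W_J$ within a cell have variance at most $C/n$. By the inequalities of Dudley and Borell, outside a third such event $\sqrt{n_J}W_J$ oscillates by at most $C\sqrt{\log n}$ on every cell.

(b) Apply (a) to $\{0\},\{0,1\},\ldots,\{0,k\}$, with $\gamma+1$ in place of $\gamma$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the whole sample and to its first and last $j$ terms. This gives $\max_{j\le k}\|L_j-L_0\|\le C\sqrt{(k/n)\log n}$ outside an event of probability $n^{-\gamma-1}$.

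(c) As in the lower bounds of Beck (1985) and Zhai (2018), the obstruction is discreteness. Choose an integer $i$ with $n/k\le2^i<2n/k$. There are $(i+1)2^i$ dyadic rectangles $I\times I'$ of area $2^{-i}$. To each, attach the functional that applies the weights $(-1,2,-1)\otimes(-1,2,-1)$ at the endpoints and midpoints of $I$ and $I'$. It has norm $16$ and annihilates the marginal parts.

Applied to the $V_{2\infty,j}$, $j\le k$, these functionals give $k(i+1)2^i$ independent $\mathcal N(0,2^{-i})$ variables. Applied to the $V_{2n,j}$, they give a vector determined by the first $i+1$ binary digits of the $U_t$, which takes at most $2^{n(i+1)}$ values. Let $\eps=\sqrt{k/n}/80$. The event in (c) forces the Gaussian vector to be within $16\eps$ of one of these values in every coordinate. Its probability is at most
\[
2^{n(i+1)}\big(32\eps2^{i/2}/\sqrt{2\pi}\big)^{k(i+1)2^i}\le2^{n(i+1)}4^{-n(i+1)}\le2^{-n}.
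\]
\end{pf}

Before turning to the main result, we record the tail of a Brownian pillow $W$ and a bound on the effect of the parameter. The standard deviation of $4W$ has its unique maximum at $r^\circ$, near which it is $1-(2+o(1))|r-r^\circ|^2$. The correlation there is $1-(2+o(1))(|r_1-r_1'|+|r_2-r_2'|)$. For such a field, Theorem 8.2 of Piterbarg (1996) gives $P(\sup4W>u)\sim2\pi u^2(1-\Phi(u))$. The covariance of $W$ is nonnegative, so Borell's inequality for $W(r)-W(r')$ shows that simultaneous exceedances of both signs are negligible. Thus
\begin{equation}\label{eq:tail}
P(\|W\|>x)\sim8\sqrt{2\pi}\,x\,e^{-8x^2},\qquad x\to\infty.
\end{equation}
A superscript $\theta$ means that a process is computed from the $U_t(\theta)$.

\begin{lem}\label{l:est}
Suppose Assumptions \ref{a:cont} and \ref{a:est} hold. Let $\theta_n$ be local and $\eps>0$. Under $P_{\theta_0}$, uniformly over $|\theta-\theta_n|\le\eps/\sqrt n$ and $1\le j<n$,
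\[
\|V_{2n,j}^\theta-V_{2n,j}^{\theta_n}\|+\|L_j^\theta-L_j^{\theta_n}\|\le C\eps\bar K+O_p(1)\,n_j^{-1/3},
\]
where $C$ is absolute. The bound for $L_j$ also holds at $j=0$.
\end{lem}

\begin{pf}{Lemma \ref{l:est}}
By contiguity we may work under $P_{\theta_n}$, where $U_t(\theta_n)$ is uniform given $\Omega_t$. Let $\mathcal T$ consist of the first $i$ or the last $i$ times, and let $x\in\{0,1/i,\ldots,1\}$. Let $\delta_t$ be the indicator of $|U_t(\theta_n)-x|\le\eps K_t/\sqrt n+1/i$. Its conditional mean is at most $\pi_t=2\eps K_t/\sqrt n+2/i$, so $E\exp\sum_{t\in\mathcal T}(\delta_t-2\pi_t)\le1$. Outside an event of probability $Ce^{-y}$, for all $i$, $\mathcal T$ and $x$,
\[
\sum_{t\in\mathcal T}\delta_t\le2\sum_{t\in\mathcal T}\pi_t+3\log i+y\le4\eps\bar K\sqrt i+4+3\log i+y.
\]
If $I(U_t(\theta)\le x')\ne I(U_t(\theta_n)\le x')$, then $\delta_t=1$ for the grid point $x$ nearest to $x'$. Each of the two differences in the lemma is therefore bounded by two such sums with $i=n_j$, divided by $\sqrt{n_j}$.
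\end{pf}

\begin{pf}{Proposition \ref{p:main}}
In Steps 1--4 the parameter is known and $H_0$ holds.

\emph{Step 1: the sum.} Put $X_j=\int Z_j(Z_j+2L_j)$, so that $ADJ_{kn}=\sum_jX_j+\sum_j\int L_j^2$ and $EX_j=1/36$. For centered variables,
\[
\cov(x_1x_2,x_3x_4)=\operatorname{cum}(x_1,x_2,x_3,x_4)+Ex_1x_3\,Ex_2x_4+Ex_1x_4\,Ex_2x_3.
\]
Apply this to the integrands of $X_j$ and $X_{j'}$, $j<j'$. The two products vanish, since $Z_j$ is uncorrelated with $Z_{j'}$ and $L_{j'}$. Only quadruples of summands connected through common observations contribute to the cumulant. There are at most $Cn_{j'}$ of them, and each contributes $O(1/(n_jn_{j'}))$. Hence $|\cov(X_j,X_{j'})|\le C/n_j$, and similarly $\var X_j\le C$. For each $j$ there are fewer than $n_j$ values of $j'$. So $\var\sum_jX_j\le Ck$, which proves \eqref{eq:mainA}.

\emph{Step 2: preliminaries for the maximum.} Put $k_j=k\wedge n_j$, $\mu_j=\mu(k_j)$ and $\delta=(\log k)^{-1/8}$. Note that
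\begin{equation}\label{eq:harm}
\sum_{j\le k}k_j^{-1}\le2+\log k.
\end{equation}
Call $j\le k$ \emph{thin} if $n_j<k^{1/64}$, and \emph{regular} otherwise. A regular lag has $\mu_j\ge\mu(k)/8$ and $n_j\ge(n/2)^{1/64}$. By Proposition \ref{p:couple}(a), any fixed number of distinct regular lags can be coupled with independent pillows so that, for large $n$,
\begin{equation}\label{eq:few}
P\big(\max_j\|Z_j-W_j\|>\beta_n\big)\le n^{-\gamma},\qquad\beta_n=n^{-1/130}.
\end{equation}
This is uniform in the choice of the lags. In this proof we take $\gamma=4$.

Since $k_j$ changes by at most one at each step, the regular lags can be partitioned into intervals $\mathcal G$ with $\delta k_j/C\le|\mathcal G|\le C\delta k_j$ for all $j\in\mathcal G$. By \eqref{eq:harm} there are at most $C\delta^{-1}\log k$ intervals. Within an interval, $\mu_j$ varies by $o(1)$, uniformly.

For an interval $I\subset[0,1]$, Doob's inequality, symmetrization and L\'evy's inequality give
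\begin{equation}\label{eq:doob}
\Big\|\max_{i'\le i}\sup_{x,x'\in I}\Big|\sum_{t\le i'}\big(e_t(x)-e_t(x')\big)\Big|\Big\|_{32}\le C\sqrt{i|I|+1}.
\end{equation}
The same holds from any starting time and in reverse time. The values $n_j$, $j\le k$, meet at most $2+\log_2k$ dyadic ranges. Let $\mathcal R$ be the square of half-width $\delta$ centered at $r^\circ$. Apply \eqref{eq:doob} on each dyadic range, or on each $\mathcal G$, and add the moments of order $32$. We obtain
\begin{align}
\max_{j\le k}\|L_j\|&=O_p\big((\log k)^{1/32}\big),\label{eq:L1}\\
\max_{j\text{ regular}}\ \sup_{r\in\mathcal R}|L_j(r)-\zeta_j|&=O_p\big(\delta^{1/2}(\log k)^{1/32}\big)=o_p(1),\label{eq:L2}\\
\max_{\mathcal G}\max_{j,j'\in\mathcal G}|\zeta_j-\zeta_{j'}|&=O_p\big(\delta^{1/2}(\delta^{-1}\log k)^{1/32}\big)=o_p(1).\label{eq:L3}
\end{align}

Splitting the pairs $(U_t,U_{t-j})$ by the parity of $\lfloor t/j\rfloor$ gives two iid samples. The supremum of a bivariate empirical process exceeds $x$ with probability at most $Ce^{-x^2}$ (Kiefer, 1961). Hence $P(\|V_{2n,j}\|>x)\le Ce^{-x^2/2}$. There are at most $k^{1/64}$ thin lags, so by this bound and \eqref{eq:L1},
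\begin{equation}\label{eq:thin}
\max_{j\text{ thin}}\max\big(\|V_{2n,j}\|,\ \mu_j+|\zeta_j|\big)\le\mu(k)/2+O_p(1).
\end{equation}
Since $\mu_1=\mu(k)$, it suffices to prove \eqref{eq:mainM} with both maxima restricted to regular lags.

\emph{Step 3: upper bound.} Fix $\eps>0$. By \eqref{eq:tail}, \eqref{eq:harm} and \eqref{eq:few},
\[
\sum_{j\text{ regular}}P(\|Z_j\|>\mu_j+2\eps)\le C\mu(k)(2+\log k)e^{-2\eps\mu(k)}+n^{-3}\to0.
\]
Together with \eqref{eq:L2}, this gives $\sup_{\mathcal R}|V_{2n,j}|\le\mu_j+|\zeta_j|+3\eps$ for all regular $j$, with probability tending to one.

Outside $\mathcal R$, the variance of $W$ is at most $(1-4\delta^2)/16$. For large $k$, Borell's inequality gives
\[
P\Big(\sup_{r\notin\mathcal R}|W(r)|>E\|W\|+(1-\delta^2)\mu_j\Big)\le k_j^{-1-\delta^2}\le k_j^{-1}k^{-\delta^2/64}.
\]
The sum over regular $j$ tends to zero by \eqref{eq:harm}. Moreover $\delta^2\mu_j\ge(\log k)^{1/4}/C$, which dominates \eqref{eq:L1}. By \eqref{eq:few}, with probability tending to one, $|V_{2n,j}|\le\mu_j$ outside $\mathcal R$ for all regular $j$.

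\emph{Step 4: lower bound.} Fix an interval $\mathcal G$, a lag $j_0\in\mathcal G$ and a sign. Count the $j\in\mathcal G$ with $\pm Z_j(r^\circ)>\mu_{j_0}-\eps$. The corresponding Gaussian probability is $\pi_0=1-\Phi(4(\mu_{j_0}-\eps))$. For large $k$, Mills' ratio gives $\pi_0\ge1/n$ and
\[
|\mathcal G|\pi_0\ge\delta e^{2\eps\mu(k)}/(C\mu(k)),
\]
which grows faster than any power of $\log k$. By \eqref{eq:few}, the probabilities of one and of two given exceedances are $\pi_0$ and $\pi_0^2$, up to a factor $1+O(\beta_n\sqrt{\log n})$. By Chebyshev's inequality, the count is zero with probability at most
\[
C/(|\mathcal G|\pi_0)+C\beta_n\sqrt{\log n}.
\]
The sum of these bounds over all intervals and both signs tends to zero.

Now let $j^*$ maximize $\mu_j+|\zeta_j|$ over the regular lags. With probability tending to one, its interval contains an exceedance $j$ with the sign of $\zeta_{j^*}$. By \eqref{eq:L3},
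\[
|V_{2n,j}(r^\circ)|\ge\mu_{j^*}+|\zeta_{j^*}|-\eps-o_p(1).
\]
This proves \eqref{eq:mainM} for a known parameter.

\emph{Step 5: estimated parameters.} Fix $b,\eps>0$, and cover the ball $|\theta-\theta_0|\le b/\sqrt n$ by a fixed number of balls of radius $\eps/\sqrt n$ with local centers $\theta_n$. The conclusions of Steps 1--4 hold for the residuals $U_t(\theta_n)$ under $P_{\theta_n}$, and hence under $P_{\theta_0}$ by contiguity.

Apply Lemma \ref{l:est} in the ball containing $\hat\theta$. Terms with thin lags change by $O_p(1)$, and remain irrelevant by \eqref{eq:thin}. Each side of \eqref{eq:mainM} therefore changes by at most $C\eps\bar K+o_p(1)$. Since $k^{-1}\sum_jn_j^{-2/3}\to0$, the same is true of
\[
(k^{-1}ADJ_{kn})^{1/2}\qquad\text{and}\qquad\Big(\frac1{36}+\frac1k\sum_j\int L_j^2\Big)^{1/2}.
\]
In particular, these two quantities remain $O_p(1)$. Letting $\eps\to0$ and then $b\to\infty$ proves both expansions under $H_0$. Convergence to zero in probability carries over to contiguous alternatives.
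\end{pf}

\begin{pf}{Proposition \ref{p:regimes}}
(a) By \eqref{eq:doob}, $\max_{j\le k}\|L_j-L_0\|=O_p(\sqrt{k/n})$. The argument of Step 5 then gives $\max_{j\le k}\|\hat L_j-\hat L_0\|=o_p(1)$ and $\|\hat L_0\|=O_p(1)$. Finally, $k\wedge n_j=k$ for large $n$, and $\hat L_0(r^\circ)=\hat V_{1n}(1/2)$.

(b) Here $\mu(k\wedge n_j)=\mu(k)+o(1)$ uniformly in $j$. The limit follows from Donsker's theorem for the signs.

(c) By the argument of Step 5, it suffices to treat a known parameter under $H_0$. Let $R_i$ be the simple random walk with steps $s_1,s_n,s_2,s_{n-1},\ldots$. For $i\le n/2$ we have $\sqrt8\,\zeta_{n-i}=R_{2i}/\sqrt{2i}$, and the remaining $\zeta_j$ are uniformly $O_p(1)$. If $v\to\infty$ and $v\le\frac12\log n$, then
\begin{equation}\label{eq:DE}
\max_{ne^{-v}\le i\le n/2}|R_{2i}|/\sqrt{2i}=\sqrt{2\log v}+o_p(1).
\end{equation}
Indeed, the Koml\'os--Major--Tusn\'ady approximation replaces the walk by a Brownian motion, with error $o_p(1)$ in this maximum. In logarithmic time we get the maximum modulus of a stationary Ornstein--Uhlenbeck process over an interval of length $v-\log2$. This is $\sqrt{2\log v}+o_p(1)$ (Darling and Erd\H{o}s, 1956).

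By \eqref{eq:mainM}, we must maximize $\sqrt{\log i}+\sqrt8|\zeta_{n-i}|$ over $i<n$. Taking $v=\sqrt{\log n}/\log\log n$ in \eqref{eq:DE} gives the lower bound. Taking $v=\sqrt{\log n}\,\log\log n$ gives the upper bound for $i\ge ne^{-v}$. For smaller $i$, the law of the iterated logarithm bounds the expression by $\sqrt{\log n}-\frac12\log\log n+O_p(\sqrt{\log\log n})$.
\end{pf}

\begin{pf}{Proposition \ref{p:boot}}
Proposition \ref{p:regimes}(a) holds under $P_{\theta_n}$ for every local $\theta_n$. The distribution functions of $Q(\hat V_{1\infty})$ and $|\hat V_{1\infty}(1/2)|$ are continuous, and strictly increasing on $(0,\infty)$. Hence the $(1-\alpha)$-quantiles of $k^{-1}ADJ_{kn}-1/36$ and $MDJ_{kn}-\mu(k)$ under $P_{\theta_n}$ tend to $c_A$ and $c_M$. As $\theta_n$ is arbitrary, the convergence is uniform on balls of radius $b/\sqrt n$ around $\theta_0$, and so it holds in probability at $\hat\theta$. By Proposition \ref{p:regimes}(a) again, the decisions disagree with $P_{\theta_0}$-probability tending to zero. Contiguity extends this to the alternatives.
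\end{pf}

\begin{pf}{Proposition \ref{p:power}}
(a) The $\rho_n$ are uniformly Lipschitz and $\int\rho_n^2\to0$, so $\|\rho_n\|\to0$. Repeat Step 1 of the proof of Proposition \ref{p:main}, now calling two summands connected if they involve equal or adjacent times. For $j,j'\ge3$, the process $Z_j$ is centered and uncorrelated with $L_{j'}$. It is uncorrelated with $Z_{j'}$ if $|j-j'|>2$. Also $EX_j=1/36+O(\|\rho_n\|^2)$, and the cumulants are $O(1/n)$. Thus $k^{-1}\sum_{j=3}^kX_j\to1/36$ in probability.

In the norm of $L^2([0,1]^2)$, $V_{2n,1}=\sqrt{n-1}\rho_n+O_p(1)$ and $V_{2n,2}=O_p(1)$. These two lags contribute $\tau+o_p(1)$ to $k^{-1}ADJ_{kn}$. Next, $E\int(L_j-L_0)^2\le Ck/n$. Finally, $V_{1n}$ converges weakly to $V_{1\infty}$. Its finite dimensional laws converge by the central limit theorem for bounded $1$-dependent arrays, and tightness follows by separating odd and even times. The null is a special case with $\tau=0$, which gives the statement on power.

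(b) Work first under $H_0$. Choose $v\to\infty$ with $v=o(\sqrt{\log n})$ and $ne^{-v}\ge n-k$. By \eqref{eq:mainM} and \eqref{eq:DE}, $MDJ_{kn}-\mu(n)\to\infty$ in probability. By Proposition \ref{p:regimes}(b), the maximum over $j\le(1-\eps)n$ is $\mu(n)+O_p(1)$ for each $\eps\in(0,1/2)$. With probability tending to one, $MDJ_{kn}$ thus equals the maximum over $j>(1-\eps)n$, which involves only the first and last $\eps n$ residuals.

Under the alternative, the chain rule and convexity bound the divergence of the law of any $i$ of the residuals from the iid uniform law by $Ci/n$. Taking $i=n$ gives contiguity, so the last conclusion also holds under the alternative. Taking the first and last $\eps n$ residuals and applying Pinsker's inequality bounds the total variation distance by $C\sqrt\eps+o(1)$. Let $\eps\to0$.
\end{pf}

\begin{pf}{Proposition \ref{p:gumbel}}
Define $x_k>0$ by $8x_k^2=\log k+\frac12\log(16\pi\log k)+y$. By \eqref{eq:tail}, $kP(\|W\|>x_k\pm\beta_n)\to e^{-y}$. Let $\mathbf Z_n$ collect the processes $Z_J$ for finitely many fixed lag sets, and let $\mathbf W$ collect the corresponding $W_J$. Discard the lags $j$ for which $\{0,j\}$ is one of these sets, and the thin lags. By \eqref{eq:L1} and \eqref{eq:thin}, the probability that $\|Z_j\|>x_k$ for a discarded lag tends to zero. There remain $k(1-o(1))$ lags.

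Let $g$ be Lipschitz for the supremum norm, with $1\le g\le2$. For fixed $i\ge0$ and distinct remaining lags $j_1,\ldots,j_i$, Proposition \ref{p:couple}(a) with $\gamma=i+1$ gives
\[
E\Big[g(\mathbf Z_n)\prod_{u=1}^iI(\|Z_{j_u}\|>x_k)\Big]=(1+o(1))\,Eg(\mathbf W)\,(e^{-y}/k)^i,
\]
uniformly in the lags. Under the law with density proportional to $g(\mathbf Z_n)$, the factorial moments of the number of exceedances therefore converge to those of a Poisson variable with mean $e^{-y}$. Hence
\[
E\big[g(\mathbf Z_n)I(T_{kn}(\theta_0)\le y)\big]\to Eg(\mathbf W)\exp(-e^{-y}).
\]
This proves the claims for a known parameter, since $\|L_j-L_0\|=o_p(1)$ for fixed $j$.

The products $\prod_{j\in J}e_{t-j}(r_j)$, with $J$ finite and $0\in J$, span a dense subspace of the square integrable functions of $(U_t,U_{t-1},\ldots)$ that have mean zero given the past. The error in approximating $(\psi_t,\chi_t)$ from this subspace is a stationary martingale difference, so its normalized sum is small in $L^2$, uniformly in $n$. Consequently, for local $\theta_n$ and under $P_{\theta_n}$, the statistic $T_{kn}(\theta_n)$ is asymptotically independent of $n^{-1/2}\sum_t(\psi_t,\chi_t)$, which has a centered normal limit.

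Let $\theta_n$ be a local sequence of points of $n^{-1/2}\mathbb Z^d$, and pass to a subsequence along which $u_n$ converges. The event $\bar\theta=\theta_n$ says that $\sqrt n(\hat\theta-\theta_n)$ lies in the unit cube centered at zero, whose boundary has probability zero under the normal limit. The ratios $dP_{\theta_0}/dP_{\theta_n}$ are uniformly integrable, by contiguity. A change of measure and Assumption \ref{a:lan} now give
\[
P_{\theta_0}\big(T_{kn}(\theta_n)\le y,\ \bar\theta=\theta_n\big)=\exp(-e^{-y})P_{\theta_0}(\bar\theta=\theta_n)+o(1).
\]
Sum over the boundedly many lattice points within $b/\sqrt n$ of $\theta_0$, and let $b\to\infty$.
\end{pf}

\end{document}
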